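# WHEN HIERARCHY DEPTH IS IDENTIFIABLE: THE EXACT THRESHOLD FOR ONE MORE BINARY LEVEL AT LARGE CONSTANT DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Description lengths and null tests propose a number of levels for a graph, but do not say when the graph determines that number. We answer this for one additional binary level in a balanced hierarchical stochastic block model (SBM) with known parameters. Fix the upper levels, let the mean degree $d$ be a sufficiently large constant, and split every bottom block in two with contrast $\theta$. The two depths can be distinguished with vanishing error *if and only if* $\theta^2\kappa\ge1$. Here $\kappa$ is the growth rate of paths that stay in one block under two independent posterior samples of the upper levels. At and above the threshold, a weighted cycle count reaches any prescribed error in polynomial time. Below it the two graph laws have bounded relative entropy, so no depth rule is consistent and the extra level is worth only $O(1)$ bits to an optimal code.

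The threshold lies strictly between the Kesten–Stigum threshold of the new level and the threshold of an oracle who knows the upper levels. Two parts of this comparison need no large-degree assumption. The oracle threshold is unattainable in every balanced hierarchy with positive connection probabilities. Beneath two blocks that are above their own Kesten–Stigum threshold, a second level is testable in polynomial time strictly below its Kesten–Stigum threshold.

## 1 INTRODUCTION

When does a graph determine its own depth? Anonymous (2027) show that structural entropy cannot select a number of levels, complete it to a two-part code, and test each level against resampled graphs. Their procedure finds some planted levels and misses others, as do its rivals. This leaves open whether a missed level reflects the method or a lack of information in the graph.

For a first binary level the answer is the Kesten–Stigum threshold (Mossel et al., 2015). A deeper level poses a different problem, because the null hypothesis already contains communities. At bounded degree a positive fraction of vertices cannot be assigned to their blocks, so we cannot simply work inside one block. The null likelihood is also a sum over exponentially many partitions, which obstructs the usual second-moment computation. Our contributions:

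1. **An exact threshold** (Theorem 1). For any fixed balanced hierarchy at sufficiently large constant degree, one more binary level is identifiable iff $\theta^2\kappa\ge1$.
2. **Strict comparison with two natural thresholds** (Lemma 1, Theorem 2). In that regime the level appears before the non-backtracking spectrum shows it, and after an oracle would see it. The oracle comparison holds at all degrees. So does the spectral comparison beneath two blocks above their Kesten–Stigum threshold.
3. **A contiguity criterion for two structured models** (Proposition 1). Two conditions on the local tree control the relative entropy between the entire graphs to order one.
4. **A test that attains the threshold** (Section 5). It weights each short cycle by the posterior probability that the cycle lies within a block.

## 2 PRELIMINARIES

A *balanced hierarchy* of depth $\ell\ge1$ is a rooted tree of height $\ell$ in which internal nodes of equal depth have equally many children, at least two. Its leaves form the set $\Sigma$ of $q$ bottom blocks. Put $M(s,s')=a_k$ when the lowest common ancestor of $s,s'$ has depth $k$, where $0<a_0<\dots<a_\ell=\beta$ and the rows of $M$ sum to one.

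The matrix $M$ is symmetric and positive definite, and its automorphisms act transitively on $\Sigma$. Let $\lambda$ be its second eigenvalue, and choose $\Lambda$ with $\Lambda^{-1}\le qM(s,s')\le\Lambda$.

Give $n$ vertices independent uniform labels $x_v=(\sigma_v,\tau_v)\in\Sigma\times\{\pm1\}$. For $\theta\in(0,1)$ and $j\in\{0,1\}$ define

$$K_j(x,x')=qM(\sigma,\sigma')\big(1+j\theta\,\mathbf 1\{\sigma=\sigma'\}\tau\tau'\big). \tag{1}$$

Join each pair by an independent Poisson number of edges with mean $dK_j(x_u,x_v)/n$. Let $P_j$ be the law of the graph after merging parallel edges and hiding the labels. Thus $P_0$ has depth $\ell$ and $P_1$ has depth $\ell+1$. In both, the limiting mean degree is $d$ and the mean degree within a $\sigma$-block is $D=d\beta$. Using Bernoulli edges of probability $dK_j/n$ changes each law by $o(1)$ in total variation. All parameters stay fixed as $n\to\infty$.

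The extra level is *hidden* if

$$\sup_n\big[\mathrm{KL}(P_1\|P_0)+\mathrm{KL}(P_0\|P_1)\big]<\infty .$$

It is *efficiently testable* if, for every $\delta>0$, some randomized polynomial-time test has both error probabilities at most $\delta$ for all large $n$. The test may depend on $M,d,\theta,\delta$. In that case the total variation distance between $P_0$ and $P_1$ tends to one.

**The local tree.** The neighbourhood of a vertex converges to a Poisson$(d)$ Galton–Watson tree. Its root $\rho$ has a uniform label, and labels pass to children through the channel $K_j/(2q)$. The coarse labels $\sigma$ follow $M$ in both models, and the shape is always observed. An *$\varepsilon$-survey*, $0<\varepsilon<1$, reveals each $\sigma_v$ independently with probability $\varepsilon$. Define the messages

$$p^\infty=\lim_{R\to\infty}\Pr(\sigma_\rho=\cdot\mid\sigma\text{ at depth }R),\qquad p^\varepsilon=\Pr(\sigma_\rho=\cdot\mid\text{survey}).$$

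The limit exists by reverse martingale convergence. At an unrevealed vertex, either message is obtained from those of the children by belief propagation:

$$p(s)\propto\prod_i(Mp_i)(s). \tag{2}$$

Write $\varphi=qp$, and $\mathbb E_s$ for expectation given $\sigma_\rho=s$. Then $\mathbb E_sf(p)=\mathbb E[\varphi(s)f(p)]$. We often use the Poisson (Mecke) formula: an expected sum over children equals $d$ times the expected summand for one additional, conditionally independent child. Norms are Euclidean unless marked otherwise, and $e_a$ is the point mass at $a$.

## 3 THE PATH CONSTANT

**Definition 1 (Path constant).** Let $\varphi_1,\varphi_2,\dots$ be independent copies of $qp^\infty$, and let $\Phi_i=\operatorname{diag}(\varphi_i)$. Put

$$Z_k=\tfrac1q\mathbf 1^\top\Phi_1M\Phi_2\cdots M\Phi_k\mathbf 1,\qquad A_k=\mathbb E\,\frac{\prod_{i\le k}\varphi_i(s)^2}{Z_k},\qquad \kappa=d\beta^2\lim_{k\to\infty}A_k^{1/k}. \tag{3}$$

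By symmetry the choice of $s$ is irrelevant. Define $\kappa_\varepsilon$ in the same way from $p^\varepsilon$.

Along a path of $k$ vertices, the messages arriving from the side branches have joint density $Z_k$. Given those messages, the path lies in block $s$ with probability $\beta^{k-1}\prod_i\varphi_i(s)/(qZ_k)$. Hence $\kappa$ is the growth rate of the expected number of paths that lie in a common block under two independent posterior samples. It does not depend on $\theta$.

**Lemma 1 (Existence and strict bounds).** *Let $d>0$. Parts (i) and (ii) hold for both $p^\infty$ and $p^\varepsilon$.*

*(i) The limit $\gamma=\lim A_k^{1/k}$ exists, and $\Lambda^{-1}\gamma^k\le A_k\le\Lambda\gamma^k$.*

*(ii) $D\,\mathbb Ep(\sigma_\rho)\le\kappa<D$.*

*(iii) $\kappa_\varepsilon$ is nondecreasing in $d$.*

*(iv) If $d\lambda^2>1$, then $\kappa>D^2/d$.*

Proof in Appendix A.

## 4 THEORY

**Theorem 1 (Exact depth threshold).** *For every balanced hierarchy $M$ there is $d_0(M)$ such that, for all $d\ge d_0$ and $\theta\in(0,1)$:*

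*(i) if $\theta^2\kappa<1$, the extra level is hidden;*

*(ii) if $\theta^2\kappa\ge1$, it is efficiently testable.*

An oracle who knows $\sigma$ faces two-block models of degree $D$, whose threshold is $\theta^2D=1$ (Mossel et al., 2015). The new level has channel eigenvalue $\theta\beta$, so its Kesten–Stigum threshold is $\theta^2D^2/d=1$. Lemma 1 places Theorem 1 strictly between them.

**Theorem 2 (Comparisons without large degree).**

*(i) For every $M$ and $\theta$ there is $\delta>0$ such that the extra level is hidden whenever $\theta^2D\le1+\delta$.*

*(ii) Let $q=2$ and $d\lambda^2>1$. The second level is efficiently testable whenever $\theta^2\kappa\ge1$, and $\kappa>D^2/d$.*

Parts (i) of both theorems are proved in Section 4.1. Parts (ii) are proved in Section 5.

**Corollary 1 (Limits on depth rules and codes).** *Suppose the extra level is hidden. Any rule that returns $\ell$ with probability tending to one under $P_0$ does so under $P_1$ too. Under $P_1$, no prefix code has expected length more than $O(1)$ bits below that of the Shannon code for $P_0$.*

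*Proof.* For every event $E$, we have $P_1(E)\log(1/P_0(E))\le\mathrm{KL}(P_1\|P_0)+\log2$. This gives the first claim. Every prefix code has expected length at least the entropy of $P_1$. The Shannon code for $P_0$ exceeds this entropy by at most $\mathrm{KL}(P_1\|P_0)/\log2+1$ bits. □

### 4.1 FROM THE TREE TO THE GRAPH

Consider the tree with an $\varepsilon$-survey. For a vertex $v$, let $I_v$ be the diameter, as $a$ varies, of the posteriors of $x_\rho$ given $x_v=a$ and the survey outside the subtree of $v$. We require the following in both models, as $R\to\infty$:

- **(T1) Boundary irrelevance.** The posterior of $x_\rho$ given the survey and all labels at depth $R$ tends to $p^\varepsilon\otimes\mathrm{Unif}\{\pm1\}$.
- **(T2) Decay of influence.** $\mathbb E\sum_{|v|=R}I_v^2\to0$.

Let $Q_j$ be the law of the Poisson multigraph together with an $\varepsilon$-survey.

**Proposition 1 (Entropy growth).** *Suppose (T1) and (T2) hold at degree $d_*\ge0$. For $i\in\{0,1\}$ put $g(d)=\mathrm{KL}(Q_i\|Q_{1-i})$. There are a neighbourhood of $d_*$ in $[0,\infty)$ and a constant $C$ such that, throughout the neighbourhood and for all large $n$,*

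$$g'(d)\le C\,(1+g(d)).$$

Proof in Appendix C.

**Proposition 2 (The tree conditions).** *There are $c(M)>0$ and $d_0(M)$ such that (T1) and (T2) hold in each of these cases:*

*(a) $\theta^2D\le1$ and $d(1-\varepsilon)\le c(M)$;*

*(b) $d\ge d_0/2$, $\theta^2d\le2/\beta^2$ and $\theta^2\kappa_\varepsilon<1$.*

*Moreover, for $d\ge d_0$ we have $\kappa\ge D/2$ and $\limsup_{\varepsilon\to0}\kappa_\varepsilon\le\kappa$.*

Proof in Appendix B.

*Proof of Theorems 1(i) and 2(i).* Put $d_1=1/(\theta^2\beta)$. Choose $\varepsilon_1$ so close to one that case (a) covers $[0,d_1]$. Since $g(0)=0$, compactness, Proposition 1 and Grönwall's inequality bound $g$ uniformly in $n$ on a slightly longer interval. Discarding the survey and the edge multiplicities cannot increase relative entropy. This proves Theorem 2(i).

Now let $d\ge d_0$ and $\theta^2\kappa<1$. We may assume $d>d_1$. From $\kappa\ge D/2$ we get $\theta^2D<2$, so $d_1>d/2$. Choose $\varepsilon<\varepsilon_1$ with $\theta^2\kappa_\varepsilon<1$ at degree $d$. By Lemma 1(iii), case (b) covers $[d_1,d]$.

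Thinning the survey from $\varepsilon_1$ to $\varepsilon$ keeps $g(d_1)$ bounded. A second application of Proposition 1 and Grönwall's inequality bounds $g(d)$. □

## 5 ALGORITHM

Suppose the vertices of a $k$-cycle carry messages $\varphi_1,\dots,\varphi_k$ from the trees hanging off it. Define

$$h=\frac{\beta^k\sum_s\prod_i\varphi_i(s)}{\operatorname{tr}(\Phi_1M\cdots\Phi_kM)}\in[0,1],\qquad N=\sum_{k=3}^{k_0}\theta^k\sum_{k\text{-cycles}}h. \tag{4}$$

The *ideal* statistic $N$ runs (2) inward from the true coarse labels at distance $R$ from each cycle. Cycles whose surroundings are not disjoint trees are ignored; with high probability there are none. The algorithm replaces the true labels by estimates obtained after deleting the neighbourhood of the cycle.

**Lemma 2 (Computing the weights).** *Assume $\theta^2D^2/d<1$, and either $d\ge d_0$, or $q=2$ and $d\lambda^2>1$. Fix $k_0$ and $\delta>0$. For every sufficiently large $R$ there is a polynomial-time statistic $\widehat N$ with $\limsup_n\mathbb E|\widehat N-N|\le\delta$ under both models.*

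Proof in Appendix D.

*Proof of Theorems 1(ii) and 2(ii).* By the usual factorial-moment count, cycles of bounded length and their labelled neighbourhoods converge to a Poisson process. Relative to independent uniform labels, the intensity of $k$-cycles is $\frac{d^k}{2k}\prod_iK_j(x_i,x_{i+1})$. Given these labels, the hanging trees are independent.

The law of a coarse message does not depend on $\tau$. Averaging the $\tau$'s around the cycle gives the factor $1+j\theta^k\mathbf 1\{\sigma_1=\dots=\sigma_k\}$. Relative to independent messages, the intensity is therefore

$$\frac{d^k}{2k}\operatorname{tr}(\Phi_1M\cdots\Phi_kM)\,(1+j\theta^kh).$$

The means of the two limiting laws of $N$ differ by

$$V=\sum_{k=3}^{k_0}\frac{\theta^{2k}d^k}{2k}\,\mathbb E\big[\operatorname{tr}(\Phi_1M\cdots\Phi_kM)\,h^2\big],$$

and both variances are at most $2V$. The trace is at most $\Lambda Z_k$, so Lemma 1(i) gives

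$$\lim_{R\to\infty}V\ge\frac1{2\Lambda^2}\sum_{k=3}^{k_0}\frac{(\theta^2\kappa)^k}{k}.$$

This diverges with $k_0$ when $\theta^2\kappa\ge1$, including at equality.

If $\theta^2D^2/d<1$, compare $\widehat N$ with the midpoint of the two means. By Chebyshev's inequality and Lemma 2, the errors are asymptotically $O(1/V)$. If $\theta^2D^2/d\ge1$, use the constant messages $\varphi_i=\mathbf 1$ instead. The same calculation applies with $D^2/d$ in place of $\kappa$, and nothing has to be estimated. The strict inequality in Theorem 2(ii) is Lemma 1(iv). □

## 6 RELATED WORK

Mossel et al. (2015) prove the cycle-count and contiguity results for two blocks against an Erdős–Rényi null. Mossel et al. (2024) relate detection to weak recovery in much greater generality, again with an unstructured null. For two planted alternatives, Rush et al. (2023) and Skeja et al. (2026) obtain low-degree thresholds in submatrix and dense-subgraph models. The latter thresholds are sharp and are attained by unicyclic statistics. Our lower bound concerns bounded degree and holds for all tests.

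Non-backtracking outliers count the eigenvalues above the Kesten–Stigum threshold (Bordenave et al., 2018), and the Bethe Hessian has a corresponding count (Dong and McKenzie, 2026). For $1/\kappa\le\theta^2<d/D^2$ these counts agree under $P_0$ and $P_1$, whereas (4) separates the models in the regimes of our theorems.

Peel and Schaub (2020) study the detectability of nested partitions and use a within-block threshold of the oracle type. Li et al. (2022) and Dreveton et al. (2023) recover hierarchies at growing degree.

The condition $\theta^2\kappa=1$ marks a linear instability of an informative belief propagation fixed point. Locating transitions by such instabilities is an idea from physics (Decelle et al., 2011; Ricci-Tersenghi et al., 2019). Our proofs borrow several tools:

- Boundary irrelevance with a survey comes from Abbe et al. (2021).
- Contraction at strong signal and initialization outside a deleted ball follow Mossel et al. (2016). See also Gu and Polyanskiy (2023).
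- Inequality (9) is a form of information percolation (Evans et al., 2000; Abbe and Boix-Adserà, 2020).
- Bounding an overlap by a fraction of itself follows Talagrand (2011). El Alaoui et al. (2020) use that method for detection in spiked matrices.

## 7 LIMITATIONS

(1) Matching bounds require $d\ge d_0(M)$, and we do not compute $d_0$. In this regime $\kappa\ge D(1-e^{-cd})$ for some $c>0$ (Appendix B). Thus the gap to the oracle is exponentially small, while the gain over Kesten–Stigum tends to the factor $1/\beta$. (2) We do not claim sharpness at all degrees. The corresponding tree problem includes the ferromagnetic four-state Potts model, recently treated by a computer-assisted proof (OpenAI, 2026). (3) Blocks are balanced, the new split is binary, and the test knows the parameters. (4) Above the threshold we detect the level but do not recover its blocks. The results are asymptotic.

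## 8 CONCLUSION

At large constant degree, an extra binary level in a balanced hierarchy is identifiable exactly when $\theta^2\kappa\ge1$. The constant $\kappa$ measures how reliably paths can be placed inside the blocks above that level. Weighted cycles attain the threshold. Below it, no choice of objective, tree cost or null calibration makes the depth consistently estimable.

## A PROPERTIES OF THE PATH CONSTANT

**The census.** We recall the linear estimator of Kesten and Stigum (1966). Let $M\psi=\lambda'\psi$, where $\psi$ has mean square one and $d\lambda'^2>1$. For $0<\varepsilon\le1$, the estimator

$$\varepsilon^{-1}(d\lambda')^{-R}\sum_{|v|=R,\ v\text{ revealed}}\psi(\sigma_v) \tag{5}$$

has conditional mean $\psi(\sigma_\rho)$. By the compound Poisson variance formula, its mean square error satisfies $v_R=(1+v_{R-1})/(d\lambda'^2)$. Hence $v_R\to1/(d\lambda'^2-1)$. In particular, $p^\infty$ is not constant when $d\lambda^2>1$.

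*Proof of Lemma 1.* (i) Replacing one factor $M$ by the constant matrix $1/q$ changes $Z_k$ by a factor in $[\Lambda^{-1},\Lambda]$. Thus $\Lambda^{-1}A_kA_l\le A_{k+l}\le\Lambda A_kA_l$. Apply Fekete's lemma to $\Lambda A_k$ and $A_k/\Lambda$. The same replacement gives $Z_k\ge\Lambda^{1-k}$.

(ii) Since $M\le\beta$ entrywise, $Z_k\le(q\beta)^{k-1}$. Also $\mathbb E\varphi(s)^2=q\,\mathbb Ep(\sigma_\rho)$. These facts give the lower bound.

For the upper bound, take $k$ odd and keep in $Z_k$ only the label sequences equal to $s$ at all odd positions. For some $c>0$,

$$Z_k\ge q^{-1}\beta^{k-1}\prod_i\varphi_i(s)\prod_{i\text{ even}}\big(1+c\,\mathbf 1\{\varphi_i=\mathbf 1\}\big).$$

Now $A_k=\mathbb E_s^{\otimes k}[\prod_i\varphi_i(s)/Z_k]$. An unrevealed childless root has $\varphi=\mathbf 1$, and this occurs with positive probability. Therefore $\gamma<1/\beta$.

(iii) Let $\mu$ and $\nu$ have densities $\prod_i\varphi_i(s)$ and $Z_k$. They describe observations of $k$ labels that are, respectively, all equal to $s$ and drawn from the stationary chain $M$. We have $A_k=1+\chi^2(\mu\|\nu)$. Thinning the trees degrades these observations, so data processing applies.

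(iv) As $p^\infty$ is not constant, $b=\mathbb E_s\varphi(s)=\mathbb E\varphi(s)^2>1$. Let $E$ be the event $k^{-1}\sum_i\varphi_i(s)>(1+b)/2$. Then $\mu(E)\to1$. Under $\nu$, the summands are bounded, mean-one observations of a Markov chain with positive transitions, so $\nu(E)$ is exponentially small. Cauchy–Schwarz gives $A_k\ge\mu(E)^2/\nu(E)$, whence $\gamma>1$. □

## B THE TREE CONDITIONS

We prove Proposition 2. Constants $C,c>0$ depend only on $M$. *Large degree* means $d\ge d_0/2$ and $\theta^2d\le2/\beta^2$, with $d_0$ increased as needed. Model $0$ is the case $\theta=0$.

### B.1 Coarse messages contract

For a positive vector $a$ on $\Sigma$, let $p$ be its normalization and put $\mathcal E(a)=\sum_{s\ne\sigma_\rho}\sqrt{a(s)/a(\sigma_\rho)}$. Then

$$1-p(\sigma_\rho)\le\mathcal E(a),\qquad \|p-p'\|^2\le C\big(\mathcal E(a)+\mathcal E(a')\big)\|\log a-\log a'\|_\infty^2. \tag{6}$$

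The first bound uses $\min(1,t)\le\sqrt t$. For the second, interpolate the logarithms linearly. The derivative of the normalized vector is at most $C(1-p(\sigma_\rho))\|\log a-\log a'\|_\infty$. Since $1/p(\sigma_\rho)$ is convex along the interpolation, $1-p(\sigma_\rho)$ is largest at an endpoint.

Call a message *accurate* if $\mathbb E[1-p(\sigma_\rho)]\le\delta_0$, for a small constant $\delta_0(M)$. It need not be a posterior. Suppose each of the $n_\rho$ children carries an accurate message $p_i$ and nonnegative marks $X_i^1,\dots,X_i^k$. Assume these data are generated from the child's label by a common rule, independently across children.

Put $\mathcal E=\mathcal E(\prod_iMp_i)$ and $\alpha=(1+\theta)/(1-\theta)$. At large degree, for $0\le k\le4$,

$$\mathbb E\Big[\mathcal E\,\alpha^{3n_\rho}\sum_{i_1,\dots,i_k\text{ distinct}}X^1_{i_1}\cdots X^k_{i_k}\Big]\le e^{-cd}\prod_{l=1}^k\mathbb EX^l. \tag{7}$$

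To prove this, condition on $x_\rho=(s,\tau)$, fix $s'\ne s$, and put $b_i=(Mp_i(s')/Mp_i(s))^{1/2}$. If $p_i=e_{\sigma_i}$, its mean is $\sum_t\sqrt{M(s,t)M(s',t)}<1$. It is bounded and Lipschitz in $p_i$, and the child's label has density at most $2\Lambda$. So the conditional mean of $\alpha^3b_i$ is at most $1-2c$ when $\delta_0$ and $\theta$ are small. The Poisson formula bounds the left side of (7) by $Cd^ke^{-2cd}\prod_l\mathbb EX^l$, which suffices.

By (6) and (7), one step of (2) preserves accuracy and gives $\mathbb E[1-p(\sigma_\rho)]\le e^{-cd}$. It also multiplies the mean square distance between two accurate messages by at most $Ce^{-cd}\le1/2$.

All eigenvalues of $M$ are positive. Applying (5) to an eigenbasis gives, for $p=p^\infty$ and for every $p=p^\varepsilon$,

$$\mathbb E[1-p(\sigma_\rho)]=\mathbb E\|e_{\sigma_\rho}-p\|^2\le C/d.$$

These messages are thus accurate, and Lemma 1(ii) gives $\kappa\ge D(1-e^{-cd})\ge D/2$.

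Contraction also gives $\mathbb E\|p^\varepsilon-p^\infty\|^2\le2\varepsilon+\frac12\mathbb E\|p^\varepsilon-p^\infty\|^2$. Hence each $A_k$ converges to its value for $p^\infty$ as $\varepsilon\to0$. Lemma 1(i) now gives $\limsup\kappa_\varepsilon\le\Lambda^{2/k}\kappa$ for every $k$. This proves the last sentence of Proposition 2.

### B.2 Decay of influence

From now on $p=p^\varepsilon$. Pin $x_v=(s,\pm1)$ at depth $R$. Let $\varphi_1,\dots,\varphi_R$ be the side messages of the ancestors of $v$, each including that ancestor's survey. The $\tau$-odd part of the root posterior is supported on $s$, where the $\tau$-moment is

$$\pm(\theta\beta)^R\,\frac{\prod_i\varphi_i(s)}{\mathbf 1^\top\Phi_1M\cdots\Phi_RMe_s}.$$

The denominator is at least $Z_R/\Lambda$, and the side messages have density $Z_R$. The expected sum of squares over $v$ is therefore at most $C(d\theta^2\beta^2)^RA_R\le C(\theta^2\kappa_\varepsilon)^R$. This tends to zero in case (b), and by Lemma 1(ii) also in case (a).

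The $\sigma$-marginal follows (2). Let $S_R$ be the expected sum of its squared influences. A revealed root has no such influence, and (2) is $C$-Lipschitz in each single child. Thus $S_R\le Cd(1-\varepsilon)S_{R-1}$, which handles case (a).

In case (b), changing one child's message changes $\mathcal E$ by a bounded factor. Then (6) and (7) give $S_R\le Ce^{-cd}S_{R-1}$. This proves (T2).

### B.3 An inequality for the fine label

By reverse martingale convergence, the posterior in (T1) has a limit. Write it as $\tilde p(s)(1+\tau z(s))/2$, with $z(s)=0$ when $\tilde p(s)=0$. We must show that $z=0$ and $\tilde p=p$. On the blocks allowed by the root's survey,

$$\tilde p(s)(1+\tau z(s))\propto\prod_iM\tilde p_i(s)\,(1+\tau y_i(s)),\qquad y_i(s)=\theta\,w_s(\tilde p_i)\,z_i(s), \tag{8}$$

where $w_s(p)=\beta p(s)/Mp(s)\in[0,1]$. Put $\chi=\mathbb Ez(\sigma_\rho)^2$ and

$$U(s)=\tfrac12\prod_i(1+y_i(s))+\tfrac12\prod_i(1-y_i(s)).$$

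Under $\mathbb E_s$ we omit the argument $s$ from $z,y_i,U$. For every bounded $f\ge0$,

$$\mathbb E_s[f(p)z^2]\le\mathbb E_s\Big[f(p)\Big(1-\prod_i(1-y_i^2)\Big)\Big]. \tag{9}$$

Indeed, let $\nu$ be the law of one child's data $(p_i,\tilde p_i,z_i)$ given $\sigma_\rho=s$. It is invariant under $z_i\mapsto-z_i$. Given $\tau_\rho$ as well, the law is $(1+\tau_\rho y_i)\nu$. Hence the children jointly have density $U$ relative to independent draws from $\nu$.

By (8), $1-z^2=\prod_i(1-y_i^2)/U^2$. Averaging over independent sign changes gives $U$ mean one, so $1/U$ has mean at least one. These sign changes leave $f(p)$ and each $y_i^2$ fixed. This proves (9).

The density of $\nu$ relative to the unconditional law is $qM\tilde p(s)$. The Poisson formula therefore gives

$$\mathbb E_s\Big[f(p)\sum_iy_i^2\Big]=\theta^2D\,\mathbb E_s\big[w_s(\tilde p)\,\bar f(p)\,z^2\big],\qquad \bar f(p)=\mathbb E_s'f\Big(\frac{\Phi'Mp}{\mathbf 1^\top\Phi'Mp}\Big), \tag{10}$$

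where the prime denotes an independent coarse message.

Let $u=\mathbb E_s\sum_iy_i^2$. Taking $f=1$ in (9) and (10) yields

$$\chi\le1-e^{-u},\qquad u\le\theta^2D\chi. \tag{11}$$

In case (a) this forces $\chi=0$. Then $\tilde p$ and $p$ obey the same recursion and agree at revealed vertices. Unrevealed clusters are finite because we may take $c(M)<1$. Thus $\tilde p=p$, proving (T1) in case (a).

### B.4 Boundary irrelevance up to the threshold

In case (b), information about $\tau$ can improve the estimate of $\sigma$, which in turn helps to transmit $\tau$. We show that this feedback is smaller than the quadratic loss in (9).

**Feedback.** The message $\tilde p$ uses more information than $p$, so it is accurate. Put $\bar y_i=\max_s|y_i(s)|$ and $\chi_4=\mathbb Ez(\sigma_\rho)^4$. Since $|y_i(s)|\le C\theta\tilde p_i(s)|z_i(s)|$,

$$\mathbb E\bar y^2\le C\theta^2\chi,\qquad \mathbb E\bar y^4\le C\theta^4\chi_4.$$

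By (8), $z=\tanh\sum_i\operatorname{artanh}y_i$, so $|z|\le\sum_i\bar y_i$. The fourth moment of a nonnegative compound Poisson sum gives

$$\chi_4\le C\big(d\,\mathbb E\bar y^4+(d\,\mathbb E\bar y)^4\big)\le(C/d)\chi_4+Cd^2\chi^2.$$

Hence $\chi_4\le Cd^2\chi^2$.

At an unrevealed root, $\tilde p(s)\propto U(s)\prod_iM\tilde p_i(s)$. Expanding $U$ shows that

$$U(s')/U(s)\le\alpha^{n_\rho},\qquad |\log U(s)|\le\alpha^{n_\rho}\sum_{i<l}\bar y_i\bar y_l.$$

Compare both $\tilde p$ and $p$ with the normalization of $\prod_iM\tilde p_i$. Equations (6) and (7) give

$$\mathbb E\|\tilde p-p\|^2\le Ce^{-cd}\big(\chi^2+\mathbb E\|\tilde p-p\|^2\big).$$

Absorbing the last term and applying Cauchy–Schwarz, we obtain

$$\mathbb E\|\tilde p-p\|^2\le Ce^{-cd}\chi^2,\qquad \mathbb E_s\big[|w_s(\tilde p)-w_s(p)|\,z^2\big]\le Cd\,e^{-cd/2}\chi^2. \tag{12}$$

**Loss.** Put $\Psi=\sum_iy_i^2-1+\prod_i(1-y_i^2)$, so that $0\le\Psi\le\sum_{i<l}y_i^2y_l^2$. By (11), $u\ge\chi$, and hence $\mathbb E_s\Psi=u-1+e^{-u}\ge\chi^2/3$. By (6) and (7), $\mathbb E_s[(1-p(s))\Psi]\le Ce^{-cd}\chi^2$. Therefore

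$$\mathbb E_s[p(s)\Psi]\ge\chi^2/4. \tag{13}$$

**Iteration.** Let $f_0(p)=p(s)$ and $f_{k+1}=Dw_s\bar f_k$. Induction gives

$$f_k(p)=(D\beta)^kp(s)\,\mathbb E_s^{\otimes k}\frac{\prod_i\varphi_i(s)}{\mathbf 1^\top\Phi_1M\cdots\Phi_kMp}.$$

By Lemma 1(i), $f_k(p)$ is within a factor $\Lambda^2$ of $\kappa_\varepsilon^kp(s)$, uniformly in $k$. Combining (9), (10), (12) and (13),

$$\mathbb E_s[f_kz^2]\le\theta^2\mathbb E_s[f_{k+1}z^2]+\kappa_\varepsilon^k\chi^2\Big(Cd\,e^{-cd/2}-\frac1{4\Lambda^2}\Big).$$

The last term is nonpositive at large degree. Thus $\mathbb E_s[p(s)z^2]\le\Lambda^2(\theta^2\kappa_\varepsilon)^k\to0$. Since $p(s)>0$ almost surely given $\sigma_\rho=s$, we get $\chi=0$. Then (12) gives $\tilde p=p$, completing the proof of Proposition 2. □

## C THE ENTROPY GROWTH BOUND

We prove Proposition 1. Let $Y$ be the surveyed multigraph, and let $\mathbb E$ denote expectation under $Q_i$ unless stated otherwise. Brackets $\langle\cdot\rangle_j$ average over independent samples from the posterior of model $j$, which is proportional to

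$$\mathbf 1\{x\text{ agrees with the survey}\}\prod_{uv\in Y}K_j(x_u,x_v)\,\exp\Big(-\frac dn\sum_{u<v}K_j(x_u,x_v)\Big). \tag{14}$$

We write $\operatorname{av}$ for a uniform average over vertices or tuples of vertices.

We choose a large $R$, then a small $\eta$, then a short interval around $d_*$. Constants $C$ depend only on $M,\theta,d_*$. Constants $C_R$ may also depend on $R$. Constants $C_\eta,c_\eta$ may depend on all choices, but are uniform in $n$ and over the interval.

### C.1 Reduction to correlations

Let $m_w^j=\langle e_{x_w}\rangle_j$. It is uniform in $\tau$ by the global sign symmetry. Inside $\langle\cdot\rangle_j$ put $\xi_w=e_{x_w}-m_w^j$, and let $\Xi=\operatorname{av}_w\xi_w\cdot\xi_w'$ be the overlap of two samples. Then $|\Xi|\le2$ and

$$\operatorname{av}_{w_1,\dots,w_k}\|\langle\xi_{w_1}\otimes\dots\otimes\xi_{w_k}\rangle_j\|^2=\langle\Xi^k\rangle_j. \tag{15}$$

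Define

$$\Delta_j=\langle\Xi^2\rangle_j,\qquad \Delta=\operatorname{av}_w\|m_w^1-m_w^0\|^2,\qquad \omega=(1+g)/n.$$

Put $\bar K_j=\langle K_j(x_u,x_v)\rangle_j$. Adding the edge $uv$ changes the log-likelihood ratio by $\log(\bar K_i/\bar K_{1-i})$. Differentiating the Poisson laws, including the exponential factor in (14), gives

$$g'=\frac1n\sum_{u<v}\mathbb E\Big[\bar K_i\log\frac{\bar K_i}{\bar K_{1-i}}-\bar K_i+\bar K_{1-i}\Big].$$

The kernels are bounded above and below, so each summand is at most $C(\bar K_1-\bar K_0)^2$. Also

$$\bar K_j=(m_u^j)^\top K_0m_v^j+O\big(\|\langle\xi_u\otimes\xi_v\rangle_j\|\big).$$

It therefore suffices to prove

$$\mathbb E(\Delta_0+\Delta_1+\Delta)\le C_\eta\omega. \tag{16}$$

### C.2 Rough estimates

The *$r$-ball* of $w$ consists of the edges touching its *interior*, the vertices at distance less than $r$ from $w$. Call $w$ *regular* if this ball is a tree with at most $r'$ vertices. Its *type* $t_w$ is then the isomorphism class of the ball with its interior survey. All other vertices share one further type.

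Let $\pi_w$ be the tree posterior of the root label given type $t_w$. It is uniform in $\tau$ and depends on neither $j$ nor $d$. For regular $w$, let $f_w$ be the model-$j$ tree posterior given also the labels at distance $r$.

By (T1) and martingale convergence, we can choose $r,r'$ such that on the tree at $d_*$, in both models,

$$\mathbb E\big[\mathbf 1_{\rm regular}\|f-\pi\|+\mathbf 1_{\rm not\ regular}\big]\le\eta. \tag{17}$$

We also require that replacing the subtree messages at depth $R$ by their type posteriors changes $\mathbb E\sum_{|v|=R}I_v^2$ by at most $\eta$. Dominated convergence permits this. Take the interval so short that $d$, the type law in $\ell^1$, and the left side of (17) vary by at most $\eta$.

**Concentration of local frequencies.** Let $F(t,a)$ be the fraction of vertices with type $t$ and label $a$. Its tree value $F^*$ is the same in both models. Under either model,

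$$\mathbb E_{Q_j}\exp\big(c_\eta n\|F-F^*\|^2\big)\le C_\eta. \tag{18}$$

The same bound holds for the frequencies of regular balls with all their labels specified.

To see this, note that adding an edge affects only balls containing an endpoint in their interior. Interior vertices of regular balls have bounded degree, so each count changes by $O_\eta(1)$. Given the labels, the survey and the number of edges, the edges are independent and the bounded-differences inequality applies. The conditional mean is Lipschitz in the number of edges, which is Poisson with mean $O(n)$.

Finally, the mean frequency given labels and survey is, up to $O_\eta(1/n)$, a smooth function of their empirical distribution. Hoeffding's inequality applies to that distribution. Together these bounds give tails $C_\eta e^{-c_\eta nt^2}$ for $0\le t\le1$, and hence (18).

**Concentration of overlaps.** Work under model $j$. For regular $w$, let $f_w'$ be the exact conditional law of $x_w$ given $Y$ and the labels outside the interior of its ball. The rows of $K_j$ average to one, so (14) gives

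$$\|f_w'-f_w\|\le C_\eta\big(\|F-F^*\|+1/n\big). \tag{19}$$

Fix $Y$ and vectors $b_w$ of norm at most $2$. Put $X=\sum_{w\text{ regular}}b_w\cdot(e_{x_w}-f_w')$. Each summand has mean zero given the labels outside its interior. Changing the labels in that interior changes $X$ by $O_\eta(1)$: those vertices lie in boundedly many regular balls, and every other $f'_v$ changes by $O_\eta(1/n)$.

Conditioning summand by summand, as in Chatterjee (2007), gives

$$|\langle Xe^{tX}\rangle_j|\le C_\eta n|t|\,\langle e^{tX}\rangle_j\qquad(|t|\le1).$$

Thus $\langle e^{tX}\rangle_j\le e^{C_\eta nt^2}$. Combine this with (17), (19) and the concentration of local frequencies. Outside an event of probability $C_\eta e^{-c_\eta n}$,

$$|\operatorname{av}_wb_w\cdot(e_{x_w}-\pi_w)|\le C\eta.$$

Here $b$ may depend on $Y$ and on an independent posterior sample.

Take $b_w=m_w^j-\pi_w$, average over $x$, and apply Markov's inequality to the posterior probability of the exceptional event. Then take $b_w=\xi'_w$. Outside an exponentially unlikely event, these two choices give

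$$\operatorname{av}_w\|m_w^j-\pi_w\|^2\le C\eta,\qquad |\Xi|\le C\sqrt\eta.$$

**Changing the model.** Draw $Y$ from $Q_i$ and then draw samples from posterior $j$. This joint law has relative entropy at most $g$ with respect to the same construction started from $Q_j$. Use the entropy inequality

$$\mathbb E_\mu X\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^X.$$

It shows that each exceptional event above has probability at most $C_\eta\omega$. Applying it also to (18), we get, for both $j$,

$$\mathbb E\langle\|F-F^*\|^2\rangle_j\le C_\eta\omega,\qquad \mathbb E\langle|\Xi|^3\rangle_j\le C\sqrt\eta\,\mathbb E\Delta_j+C_\eta\omega. \tag{20}$$

Call $Y$ *good* if its type frequencies are within $2\eta$ in $\ell^1$ of the tree law at $d_*$, and $\Delta_j+\operatorname{av}\|m^j-\pi\|^2\le C\eta$ for both $j$. By the preceding bounds and Markov's inequality,

$$Q_i(Y\text{ is not good})\le C_\eta\omega. \tag{21}$$

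### C.3 Removing a ball

The $R$-ball $T$ of a uniform vertex is a tree with probability $1-O_R(1/n)$. Deleting its edges leaves a graph $H$ on the same vertex set, in which the interior of $T$ is isolated. Conversely, adding such a tree to $H$ multiplies its $Q_i$-probability by

$$(d/n)^{|T|-1}\langle K_{i,T}\rangle_i,\qquad K_{j,T}=\prod_{uv\in T}K_j(x_u,x_v).$$

From here on, posteriors refer to $H$ unless marked with a plus sign. Define

$$\mathcal S[X]=\sum_T\frac{d^{|T|-1}}{|\mathrm{Aut}\,T|}\operatorname{av}_{T\to[n]}\Big[\mathbf 1\{\text{interior isolated in }H\}\,\langle K_{i,T}\rangle_i\,X\Big]. \tag{22}$$

The sum runs over rooted shapes of height at most $R$, and the average runs over all maps of their vertices into $[n]$.

Consider a bounded function of a rooted graph. Suppose $X\ge0$ dominates its value at $H\cup T$ for injective maps. The correspondence above then bounds its expectation by $\mathbb E\mathcal S[X]+C_R/n$, where $H$ again has law $Q_i$. Also $\sum_TC^{|T|}/|\mathrm{Aut}\,T|$ is finite, being an $R$-fold iterated exponential. Factors $C^{|T|}$ therefore cost only $C_R$.

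Given probability vectors $m_v$ on the vertices of $T$, let $K_{j,T}(m)$ be the integral of $K_{j,T}$ against $\bigotimes_vm_v$. Let $B_j(m)$ be the root marginal after tilting this product measure by $K_{j,T}$, and let $J_v(m)$ be its derivative in $m_v$. These functions have bounds and Lipschitz constants $C^{|T|}$, and $K_{j,T}\ge C^{-|T|}$.

Write $\xi_A=\bigotimes_{v\in A}\xi_v$ and $\zeta_j=\sum_{A\subseteq T,\,|A|\ge2}\|\langle\xi_A\rangle_j\|$. Expanding $\bigotimes_ve_{x_v}=\bigotimes_v(m_v^j+\xi_v)$ gives

$$|\langle K_{j,T}\rangle_j-K_{j,T}(m^j)|+\|m_\rho^{j,+}-B_j(m^j)\|\le C^{|T|}\zeta_j,\qquad \operatorname{av}\zeta_j^2\le C^{|T|}\Delta_j. \tag{23}$$

Here $m_\rho^{j,+}$ is the root marginal in $H\cup T$, and the second bound follows from (15).

**Lemma 3 (Linear contraction).** *Choose $R$ large and then $\eta$ small. Suppose $H$ is good, $m$ is a convex combination of $m^0$ and $m^1$, and $\|\delta_w\|\le2$. For the derivatives of either $B_j$,*

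$$\mathcal S\Big[\Big\|\sum_{v\in T}J_v(m)\delta_v\Big\|^2\Big]\le\tfrac18\operatorname{av}\|\delta_w\|^2+C_\eta\sum_t\big\|\operatorname{av}\mathbf 1_{t_w=t}\,\delta_w\big\|^2+C_R\operatorname{av}\mathbf 1_{w\text{ isolated}}\|\delta_w\|^2. \tag{24}$$

*Proof.* Expand the square. The diagonal terms at interior vertices give the last term.

For the off-diagonal terms, replace $m$ by $\pi$ and $\langle K_{i,T}\rangle_i$ by $K_{i,T}(\pi)$. Distinct vertices of $T$ have independent images in (22). By Cauchy–Schwarz, (23) and goodness, the replacement costs at most $C_R\sqrt\eta\operatorname{av}\|\delta_w\|^2$. The remaining coefficients depend only on types, as does isolation. Averaging within types gives the middle term of (24).

It remains to treat a diagonal term at depth $R$. Let $B^a$ be the root marginal when $m_v=e_a$, and let $c_a$ be the corresponding normalizing constant. Because $v$ is a leaf, $c_a/c_{a'}\le C$. We have

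$$J_v(m)\delta=\frac{\sum_a\delta(a)c_a\,(B^a-B_j(m))}{\sum_am_v(a)c_a}.$$

Thus $\|J_v(m)\|\le CI_v(m)$, where $I_v(m)=\operatorname{diam}\{B^a\}$. Consequently

$$\langle K_{i,T}\rangle_i\|J_v(m)\|^2\le C\langle K_{i,T-v}\rangle_i\,I_v(m)^2.$$

The right side does not depend on the image of $v$, so $\operatorname{av}\|\delta_w\|^2$ factors out.

In its coefficient, make the same replacements by $\pi$. Also replace $d$ and the type frequencies by their tree values at $d_*$. The total error is at most $C_R\sqrt\eta$. Then use $K_{i,T-v}(\pi)\le CK_{i,T}(\pi)$.

The resulting weights are exactly those of the surveyed tree. Each interior vertex contributes $e^{-d_*}$ through isolation, which produces the Galton–Watson probability of the shape. The factor $K_{i,T}(\pi)$ is the joint density of the observations relative to independent ones.

The total coefficient of $\operatorname{av}\|\delta_w\|^2$ is therefore at most $C\,\mathbb E\sum_{|v|=R}I_v^2+C_R\sqrt\eta$, with $C$ independent of $R$. By (T2), it can be made at most $1/8$. □

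### C.4 Closing the estimates

**Covariances.** Fix $j$ and a vertex $o$, and put $\Gamma_{wo}=\langle\xi_w\otimes\xi_o\rangle_j$. In $H\cup T$,

$$\Gamma^+_{\rho o}=\frac{\langle K_{j,T}\,(e_{x_\rho}-m_\rho^{j,+})\otimes\xi_o\rangle_j}{\langle K_{j,T}\rangle_j}.$$

Use the expansion that gave (23). Its constant term vanishes because $\langle\xi_o\rangle_j=0$. Applying (23) to its linear terms gives

$$\Big\|\Gamma^+_{\rho o}-\sum_vJ_v(m^j)\Gamma_{vo}\Big\|\le C^{|T|}\Big(\sum_{|A|\ge2}\|\langle\xi_A\otimes\xi_o\rangle_j\|+\zeta_j\sum_v\|\Gamma_{vo}\|\Big).$$

The mean square of the right side, over $o$ and the map, is at most $C^{|T|}\langle|\Xi|^3\rangle_j$. For the first sum this follows from (15). For the second, fix the image of $v$. Every $A$ in $\zeta_j$ contains another vertex, so averaging $\zeta_j^2$ over the other images gives at most $C^{|T|}\langle|\Xi|\rangle_j$. Now use $\langle|\Xi|\rangle_j\langle\Xi^2\rangle_j\le\langle|\Xi|^3\rangle_j$.

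Apply Lemma 3 to each column of $\Gamma_{wo}$ and average over $o$. The last two terms of (24) are controlled as follows:

- The type average $\operatorname{av}_w\mathbf 1_{t_w=t}\Gamma_{wo}$ is the posterior covariance of $F(t,\cdot)$ and $e_{x_o}$. Its squared norm is at most $C\langle\|F-F^*\|^2\rangle_j$.
- An isolated vertex has $f_w=\pi_w$. For $w\ne o$, (19) bounds both $\|\Gamma_{wo}\|^2$ and $\|m_w^j-\pi_w\|^2$ by $C_\eta(\langle\|F-F^*\|^2\rangle_j+n^{-2})$. The case $w=o$ contributes $O(1/n)$.

By (20), both terms have expectation at most $C_\eta\omega$. By (21), the same bound covers graphs that are not good. Using (20) again for the remainder,

$$\mathbb E\Delta_j\le\big(\tfrac14+C_R\sqrt\eta\big)\mathbb E\Delta_j+C_\eta\omega.$$

For small $\eta$ this gives $\mathbb E\Delta_j\le C_\eta\omega$.

**Marginals.** On a tree, $B_1=B_0$ for inputs that are uniform in $\tau$. Put $\delta=m^1-m^0$. By (23),

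$$m_\rho^{1,+}-m_\rho^{0,+}=\int_0^1\sum_vJ_v(m^0+t\delta)\,\delta_v\,dt+O\big(C^{|T|}(\zeta_0+\zeta_1)\big),$$

where the derivatives are those of $B_0$. The type averages of $\delta$ are $\langle F(t,\cdot)\rangle_1-\langle F(t,\cdot)\rangle_0$. Equation (20) controls them because the two models have the same $F^*$. Isolated vertices were treated above. Jensen's inequality and Lemma 3 now give

$$\mathbb E\Delta\le\tfrac14\mathbb E\Delta+C_R\,\mathbb E(\Delta_0+\Delta_1)+C_\eta\omega.$$

This proves (16), and with it Proposition 1. □

## D COMPUTING THE CYCLE WEIGHTS

We prove Lemma 2 using three known results.

1. **Le et al. (2017, Theorem 1.1).** Suppose edges are independent with probabilities at most $\bar d/n$. After deleting the edges at vertices of degree above $2\bar d$, the adjacency matrix is, with high probability, within $O(\sqrt{\bar d})$ of the original expectation in operator norm.
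2. **Stephan and Zhu (2024, Theorem 2 and Remark 1, graph case).** In an SBM with common mean degree $d$, let $\lambda$ be a simple channel eigenvalue with $d\lambda^2>1$. The reduced non-backtracking matrix yields a vertex vector whose absolute normalized correlation with the planted eigenvector tends in probability to $\sqrt{1-1/(d\lambda^2)}$.
3. **Yu and Polyanskiy (2022, Theorem 1).** For binary symmetric broadcasting on a Poisson tree, the law of the root posterior has the same limit for every nontrivial symmetric observation channel at the leaves.

**Separating the initializer from the cycle.** For each cycle, delete all vertices at distance less than $R'$ from it. Randomly rename the other vertices and run an initializer on the remaining graph.

The expected number of cycles of length at most $k_0$ is bounded. It therefore suffices to bound the error in $h$, conditionally on a fixed tuple forming a cycle. Its hanging trees converge to independent broadcast trees given the cycle labels.

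Given the explored part, the unexplored labels are independent and within $O(1/n)$ of uniform. The remaining edges have their original conditional laws. Up to $o(1)$ in total variation, the remainder is thus a block-model graph in which the boundary vertices are uniformly placed subject to their labels. Conditional on the empirical joint law of labels and outputs, the boundary outputs are asymptotically independent observations through a common channel.

The function $h$ is Lipschitz and is invariant under automorphisms of $M$. So it is enough to approximate the ideal messages in mean square, up to one automorphism per cycle.

**Large degree.** Take $R'=R$. Since $\theta d=O(\sqrt d)$, result 1 places the trimmed adjacency matrix within $O(\sqrt d)$ of the rank-$q$ matrix $P_{uv}=dqM(\sigma_u,\sigma_v)/n$. Its best rank-$q$ approximation $\widehat P$ then satisfies $\|\widehat P-P\|_F^2=O(d)$.

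Cluster the rows of $\widehat P$ using the best $q$ rows as centres. This takes polynomial time and approximates the optimal $q$-means cost within a constant factor. Rows of $P$ from different blocks have squared distance at least $cd^2/n$, so only $O(n/d)$ vertices are misplaced.

Name the clusters by the bijection with $\Sigma$ whose implied matrix is closest to $\widehat P$. A correct naming has squared error $O(d)$. Any naming that differs from it by a non-automorphism has squared error at least $cd^2$. Hence, for large $d$, the estimated labels are accurate messages up to an automorphism.

Run (2) inward from these labels. By Appendix B.1, the mean square distance from the ideal messages is $O(2^{-R})$.

**Two blocks at any degree with $d\lambda^2>1$.** Identify $\Sigma$ with $\{\pm1\}$. The channel eigenvalues are $1,\lambda,j\theta\beta,j\theta\beta$, and $d\theta^2\beta^2<1<d\lambda^2$. Result 2 therefore applies in both models.

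Scale its vector to squared norm $n$ and subtract its mean. Up to a global sign, the output at a vertex with label $(\sigma,\tau)$ has bounded second moment and conditional mean

$$c_0\sigma+\tau\psi(\sigma)+o(1),\qquad c_0=\sqrt{1-1/(d\lambda^2)},$$

for some bounded $\psi$.

Take $R'=R+l$. For each vertex at depth $R$, sum the outputs $l$ generations below it and divide by $c_0(d\lambda)^l$. The function $\tau\psi(\sigma)$ has channel eigenvalue $j\theta\beta$. By the compound Poisson variance formula, its contribution and that of the output noise have second moment $O(l(d\lambda^2)^{-l})$.

What remains is the census (5) with $\varepsilon=1$, an $L^2$-bounded martingale. Its limit $W$ depends only on the shape and coarse labels, is sign-symmetric, and satisfies $\mathbb E[W\mid\sigma]=\sigma$.

Choose a small $a>0$ with $\mathbb E[\sigma\tanh(aW)]>0$. At each depth-$R$ vertex, draw a sign whose mean is $\tanh$ of $a$ times the normalized sum. As $l\to\infty$, these signs become observations of $\sigma$ through a known, nontrivial binary symmetric channel. Start (2) from the posteriors for that channel.

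In this limit, the resulting root message $\hat p$ is a conditional expectation of the ideal depth-$R$ message $p$. Therefore

$$\mathbb E\|p-\hat p\|^2=\mathbb E\|p\|^2-\mathbb E\|\hat p\|^2,$$

which tends to zero with $R$ by result 3. Choosing first $R$ and then $l$ sufficiently large proves Lemma 2. □
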